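# Stochastic submodular maximization with cardinality constraint at near-optimal cost: A bidding perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a bounded stochastic function are needed to maximize its monotone submodular mean over subsets of $k$ out of $n$ elements. The goal is a set of value at least $(1-1/e-\epsilon)\mathrm{OPT}-\nu$ with probability $1-\delta$. Bandit greedy algorithms reach this goal with $\tilde O(nk^2/\nu^2)$ evaluations for fixed $\epsilon>0$, and with $\tilde O(nk^3/\nu^2)$ for $\epsilon=0$. We propose a priority bidding (PB) algorithm that needs $\tilde O(nk/\nu)$ evaluations, even for $\epsilon=0$, whenever $n\ge k\min\{k,1/\nu\}^3$. We also prove a matching lower bound. On large ground sets, the two results determine the cost as $\tilde\Theta\big(nk/(\nu+(\epsilon+1/k)\mathrm{OPT})\big)$. For every $n$, PB saves a factor of at least $k$ over the bandit greedy bounds, up to logarithms.

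## 1 Introduction

Submodular functions model selection problems, such as summarization, clustering and influence maximization, in which an element contributes less as more elements are chosen. Let $\mathcal S=[n]$. Write $S+a=S\cup\{a\}$ and $F(a|S)=F(S+a)-F(S)$. A function $F:2^{\mathcal S}\to\mathbb R_+$ is monotone and submodular if $F(a|S)$ is non-negative and non-increasing in $S$.

In stochastic submodular maximization (SSM), such a function is available only through calls to a function $f$ with values in $[0,1]$:

$$\mathrm{OPT}=\max_{|S|\le k}F(S),\qquad F(S)=\mathbb E_{\mathbf z}[f(S;\mathbf z)].\tag{1}$$

The functions $f(\cdot\,;\mathbf z)$ need not be submodular. Let $\nu,\delta\in(0,1)$ and $\epsilon\in[0,1-1/e)$. A random feasible set $S$ is a $(\nu,\delta)$-PAC solution if, with probability at least $1-\delta$,

$$F(S)\ge(1-1/e-\epsilon)\mathrm{OPT}-\nu.\tag{2}$$

Jawanpuria et al. (2024) treat each greedy step as a best-arm identification problem. Their Theorems 3.5 and C.4 optimize the errors across the steps and give the costs of the bandit stochastic greedy (BSG) and bandit greedy (BG) algorithms in Table 1. In both algorithms, a call carries information about one candidate, and all candidates in a step are judged to the same accuracy.

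In this work, a call is shared by many candidates, and most candidates are judged only coarsely. Define

$$\kappa=\min\{k,1/\nu,1/\epsilon\},\qquad \Delta=\nu+(\epsilon+1/k)\mathrm{OPT}\ \ge\ \nu .$$

Our contributions are as follows.

**1** We propose a process in which the elements bid for weight in a fractional solution, each at a randomly assigned accuracy (Sections 3.1 and 3.2).

**2** We show that the resulting algorithm, PB, finds a $(\nu,\delta)$-PAC solution with $\tilde O\big(\frac k\Delta\min\{n+k\kappa^3,\ n\kappa\}\big)$ calls (Section 3.3).

**3** We show that $\tilde\Omega(nk/\Delta)$ calls are necessary, even when OPT is a known constant (Section 3.4).

Table 1: Number of calls to $f$, omitting polylogarithmic factors in $n$, $1/\nu$ and $1/\delta$.

| Algorithm | Form of guarantee (2) | Calls |
|---|---|---|
| BG (Jawanpuria et al., 2024) | $\epsilon=0$, PAC | $nk^3/\nu^2$ |
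| BSG (Jawanpuria et al., 2024) | $\epsilon>0$, PAC with an inner expectation | $nk^2\log(1/\epsilon)/\nu^2$ |
| Implied by Quinn & Aggarwal (2026) | $\epsilon=0$, in expectation | $(n-k)k\kappa^2/\nu$ |
| PB, all $n$ (**this work**) | $\epsilon\ge0$, PAC | $nk\kappa/\Delta$ |
| PB, $n\ge k\kappa^3$ (**this work**) | $\epsilon\ge0$, PAC | $nk/\Delta$ |
| Lower bound (**this work**) | see Theorem 3.8 | $nk/\Delta$ |

All proofs appear in the appendix.

## 2 Related work

### 2.1 Submodular maximization

**Discrete approaches.** Greedy attains the ratio $1-(1-1/k)^k$ (Nemhauser et al., 1978), and our potential is a version of the invariant behind that result. Our lower bound perturbs a hard function of the type introduced by Nemhauser & Wolsey (1978). Stochastic Greedy examines random subsets of the elements (Mirzasoleiman et al., 2015). Barbosa et al. (2015) analyze greedy on a random subset by adding one optimal element to it, and Lemma 3.4 adapts that reasoning to shared noisy calls.

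**Continuous approaches.** Like continuous greedy (Calinescu et al., 2011), we grow a fractional point and measure it by a multilinear extension.

### 2.2 Stochastic submodular maximization

Singla et al. (2016) and Chen et al. (2023) combine greedy selection with adaptive confidence bounds. For submodular bandits over $T$ rounds, Nikolaou & Terzi (2026) obtain $(1-1/e)$-regret $O(k\sqrt{nT\log(n/k)})$ from exact values. Quinn & Aggarwal (2026, Theorem 5.4) allow bounded noise and obtain regret
$$O\big(\min\{(k(n-k))^{1/3}T^{2/3},\ (n-k)k^3\}\big).$$
Returning the set from a random round gives their entry in Table 1, which is the closest earlier bound we know.

Both 2026 papers estimate many marginal gains from one call, and both use the gap between $1-(1-1/k)^k$ and $1-1/e$. Quinn and Aggarwal also obtain horizon-free regret at every fixed smaller ratio. A rate of $1/\nu$ for fixed $k$ or fixed $\epsilon>0$ is therefore theirs. We remove the accompanying factor $\kappa^2$ on large ground sets and show that the remaining cost is necessary.

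### 2.3 Tools from online learning

Lattimore (2015) studies bandit algorithms that promise different regrets to different arms, and our priorities make such promises at random. Our wealth argument follows the betting view of online learning (Orabona & Pál, 2016). We bound the influence of one element by the composition argument of differential privacy (Dwork et al., 2010). Using such stability against overfitting goes back to Dwork et al. (2015).

## 3 Proposed approach

Let $L=\lceil C_0\ln(2n)\rceil$, where $C_0$ is a sufficiently large absolute constant. A quantity is *negligible* if it is at most $(nL)^{O(1)}e^{-\Omega(L)}$. Constants hidden in expressions involving $L$ do not depend on $C_0$, so a negligible quantity is smaller than any fixed inverse power of $nL$ that we need.

For a vector $x$, let $|x|=\sum_ix_i$. We write $R\sim x$ for a set that contains each $i$ independently with probability $x_i$.

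### 3.1 A potential for the greedy guarantee

Fix a guess $w\in(0,1]$ with $\mathrm{OPT}\le2w$, and let $G=F/w$. Set

$$\xi_0=\min\{1,\max\{\epsilon,\nu/w\}\},\quad \xi=\max\{\xi_0,1/k\},\quad d=\xi k/4,\quad K=k+d,$$

$$\Psi(S)=(1-G(S))(1-1/K)^{-|S|}.$$

**Lemma 3.1.** *(a) If $|S|=k$ and $\Psi(S)\le1+\xi/100$, then*
$$G(S)\ge1-1/e-\xi_0+\xi/20.\tag{3}$$

*(b) Suppose $w\le\mathrm{OPT}$, and let $A$ be an optimal set of size $k$. For $|S|<k$,*
$$\sum_{a\in A\setminus S}\big(\Psi(S)-\Psi(S+a)\big)\ge(1-G(S))^+\,\frac{d+|A\cap S|}{K}.$$

*Proof.* See Section B.1. □

Since $\Psi(\emptyset)\le1$, it suffices to collect $k$ elements while barely increasing $\Psi$. The term $|A\cap S|$ is the source of our savings: each optimal element collected makes the others easier to detect. Only about a $\xi$ fraction of the ground set must be examined at accuracy $\xi$ to start this growth.

### 3.2 Priority bidding

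Let $E\subseteq\mathcal S$ and $\phi:2^E\to[-1,1]$. An *observation* at $R$ is a fresh variable $Y\in\{-2,2\}$ with mean $\phi(R)$. Call $\phi$ *light* if $|\phi(i|R)|\le1/k$ for all $i,R$. Define

$$\bar\phi(x)=\mathbb E_{R\sim x}\phi(R),\qquad g_i(x)=\mathbb E_{R\sim x}\phi(i|R)=(1-x_i)\,\partial_i\bar\phi(x),$$

$$\alpha=\xi/L^5,\qquad \Lambda=2+2/(k\alpha)\le4L^5,\qquad \varsigma=\alpha/\sqrt{\Lambda k}.$$

Each element has a priority $u_i$, where a smaller value means finer accuracy. There are two modes.

- **Capped.** The $u_i$ are independent and uniform on $[\xi,1+\xi]$. Set $T=L^{62}(nk/\xi+k^2/\xi^4)$ and $\theta=k/(L^2\sqrt T)$.
- **Uncapped with accuracy $u\in\{\xi,1\}$.** All $u_i$ equal $u$. Set $T=L^{62}nk/(\xi u)$ and $\theta=1$.

---

**Algorithm 1** The bidding process

**Input:** $\phi$, a mode, and a mass budget $b\in[1,k/8]$.

Set $\rho_i=kL^8/u_i$ and $\eta_i=\rho_i/T$. Initialize $x_i=4\eta_i$ and $y_i=e^{L/2}$. The current *bid* of $i$ is
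$$v_i=\frac{\Lambda\rho_i}{k(1+y_i)}.$$
Run the following rules in continuous time $t\in[0,1]$, using independent Poisson clocks.

1. **Growth.** While $x_i<\theta$, let $\dot x_i=v_i(1-x_i)$.
2. **Learning.** At rate $T$, draw $R\sim x$ and observe $Y$ at $R$. For every $i$, set $\hat g_i=Y(\mathbf 1[i\in R]/x_i-1)$ and $y_i\leftarrow y_i(1-\eta_i\hat g_i)$.
3. **Acceptance (capped mode).** While $x_i=\theta$, test $i$ at rate $\Lambda v_i$:
   - Estimate $g_i(x)$ by the difference $\tilde g$ of two averages of $\lceil L/\varsigma^2\rceil$ observations, at $R+i$ and at $R$. Each observation uses a fresh $R\sim x$.
   - Let $m=\Lambda$ if $\tilde g>\varsigma$, let $m=1/\Lambda$ if $\tilde g<-\varsigma$, and let $m=1$ otherwise.
   - With probability $m/\Lambda$, *accept* $i$ by setting $x_i=1$.

**Output:** $x(\tau)$, where $\tau=\min\{1,\inf\{t:|x(t)|\ge b\}\}$.

---

The first property of the process is that it loses almost nothing.

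**Lemma 3.2.** *Algorithm 1 makes at most $2T$ observations in expectation. Suppose that $\phi(\emptyset)\ge0$ and, in the capped mode, that $\phi$ is light. Then $\bar\phi(x(\tau))\ge-O(\alpha)$ with probability at least $0.9$.*

For the analysis, let the process continue until time $1$, and define
$$X_a(t)=\int_0^t\min\{g_a(x(t')),1/k\}\,dt'.$$
The second property is that an element with a large accumulated gain cannot keep a small weight.

**Lemma 3.3.** *Fix the priorities and an element $a$. Except with negligible probability,*
$$(1-x_a(t))\,e^{\rho_aX_a(t)}\le e^L/2\quad\text{for all }t\in[0,1].$$
*In particular, $X_a(t)\le u_a/(kL^7)$ as long as $x_a(t)\le1/2$.*

Most priorities in the capped mode are of constant order, so this bound alone is too weak. The cap $\theta$ strengthens it. Until $a$ is accepted, the other elements can hardly detect its priority. A large gain for $a$ therefore means that $a$ would have been accepted under many other priorities.

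**Lemma 3.4.** *Consider the capped mode with a light $\phi$. Fix $A'\subseteq E$ with $|A'|\le k$, and let $N_t$ count its elements accepted by time $t$. For fixed $t\in[0,1]$ and $s>0$, let $\mathcal E$ be the event that $N_t<s$ and that at most $LT$ observations are made by time $t$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a\in A'}X_a(t)^+\Big]\le\frac{4s+6\xi k}{kL^7}.$$

*Proof of Lemmas 3.2–3.4.* See Sections B.2–B.4. □

### 3.3 Correctness and computational cost of PB

In Algorithm 2, the value $G$ of every feasible candidate is estimated within $\alpha$, with negligible failure probability. If a selection has no candidate, the algorithm returns $\emptyset$.

---

**Algorithm 2** PB for a fixed guess $w$

Initialize $P=\emptyset$.

**Stage 1 (only if $k\ge L$).**

1. Let $\phi(R)=(G(R)/L^2-|R|/k)\,\mathbf 1[|R|\le k]$ on $E=\mathcal S$.
2. Run Algorithm 1 independently $L$ times, uncapped with $u=1$ and $b=k/8$.
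3. For each output with $|x|\le3k/L^2$, form $\lceil L/\alpha\rceil$ candidates, each a union of $L$ independent draws from $x$.
4. Let $P$ be the feasible candidate with the smallest estimated $\Psi$.

**Stage 2 (repeat while $r=k-|P|\ge L$).**

1. On $E=\mathcal S\setminus P$, let
$$\phi(R)=L^{-3}\big(\Psi(P)-\Psi(P\cup R)\big)\min\{1,(2-2|R|/r)^+\}.$$
2. Run Algorithm 1 independently $L$ times with $b=r/8$. Use the capped mode or the uncapped mode with $u=\xi$, whichever has smaller $T$.
3. Draw $\lceil L/\alpha\rceil$ sets $R$ from each output. The candidates are the sets $P\cup R$ with $|R|\le r/2$.
4. If a candidate has estimated value at least $0.71$, return it. Otherwise, among candidates with $|R|\ge r/16$, replace $P$ by the one with the smallest estimated $\Psi$.

**Stage 3.** While $|P|<k$, add the element $a\notin P$ with the largest estimated $G(P+a)$. Return $P$.

---

**Proposition 3.5.** *Algorithm 2, truncated after*
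$$\tilde O\Big(\frac{k}{w\xi}\min\{n+k/\xi^3,\ n/\xi\}\Big)$$
*calls, returns a feasible set satisfying (3) with probability at least $1/2$ whenever $w\le\mathrm{OPT}\le2w$.*

*Proof.* See Section B.5. □

PB repeats Algorithm 2 inside a binary search for $w$. This gives our main result.

**Theorem 3.6.** *With probability at least $1-\delta$, PB returns a feasible set satisfying (2) after*
$$N=\tilde O\left(\frac{k\,\min\{n+k\kappa^3,\ n\kappa\}}{\nu+(\epsilon+1/k)\mathrm{OPT}}\right)$$
*calls to $f$. It does not need to know OPT, and it calls $f$ only on feasible sets.*

*Proof.* The search and its analysis are given in Section B.6. □

*Remark* 3.7 (**Budget setting**). For $\epsilon=0$ and $n\ge k^4$, a budget of $N_0$ calls gives error $\nu=\tilde O(nk/N_0)$. The error in Theorem 3.9 of Jawanpuria et al. (2024) is $\tilde O(k\sqrt{n/N_0})$ for fixed $\epsilon>0$.

### 3.4 A matching lower bound

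The next result allows calls on sets of any size, reuse of samples, and unlimited computation. The samples are accessed only through $f$.

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Let $V\in(0,1/2]$ and $\Delta=\nu+(\epsilon+1/k)V$. Assume $\epsilon+\nu/V\le1/10$ and $n\ge Ck(V/\Delta)^2$. Suppose that, on every instance with $\mathrm{OPT}=V$, an algorithm returns a feasible set satisfying (2) within $Q$ calls with probability at least $3/4$. Then*
$$Q=\Omega\Big(\frac{nk}{V}\Big)\qquad\text{and}\qquad Q=\Omega\Big(\frac{nk}{\Delta\log^4(2n/V)}\Big).$$

*Proof.* See Section C. □

*Remark* 3.9. Since $V/\Delta\le\kappa$, Theorems 3.6 and 3.8 match up to logarithms for these parameters whenever $n\ge Ck\kappa^3$. Taking $V=20\nu$ gives the worst-case bound $\Omega(nk/\nu)$, with no logarithmic loss, for $\epsilon\le1/20$, $\nu\le1/40$ and $n\ge400Ck$.

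### 3.5 Implementation details

**Generating observations.** One call to $f$ yields a coin of bias $F(S)$. Huber (2016, Theorem 1) shows that if $c>1$ and $cp\le1/2$, then a coin of bias $cp$ can be generated exactly from at most $19c$ coins of bias $p$ in expectation. For $c\le1$, thinning suffices. Hence, for feasible $S$, a coin of bias $G(S)/4$ costs $O(1/w)$ calls in expectation.

In either definition of $\phi$, replace each value of $G$ by four times such a coin. The result lies in $[-1,1]$, and unbiased rounding to $\{-2,2\}$ gives an observation. No call is needed where the cutoff makes $\phi$ zero. Estimating a candidate takes $\lceil L/\alpha^2\rceil$ coins.

**Simulating the process.** Bids are constant between learning events, so the growth rule has a closed form. Each observation takes time polynomial in $n$ to process.

## 4 Conclusion

We determined the number of calls needed for SSM, up to logarithms, when $n\ge Ck\kappa^3$. For smaller ground sets our upper bound can exceed $nk/\Delta$ by a factor of up to $\kappa$, and the exact cost remains open. The powers of $L$ are large and have not been optimized. The results are asymptotic, and we make no claim of a practical speedup.

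# Appendix

## A Organization

Section B proves the upper bound and Section C proves the lower bound. Quantities attached to an event of Algorithm 1 are evaluated just before that event.

## B Proofs related to the PB algorithm

We first record some consequences of the parameter choices. Since $1/\xi\le k\le n$, we have $\ln T\le L$. In the capped mode, $\mathbb E[1/u_i]=\ln(1+1/\xi)\le L$. Thus in both modes
$$|x(0)|<1,\qquad \mathbb E\sum_i\eta_i\le\xi L^{-53}.\tag{4}$$
In the capped mode, $T\theta\ge k^2L^{29}/\xi^2$, and
$$\eta_i/\theta\le\xi/(kL^{21}),\qquad\theta\le\xi^2/L^{33}.\tag{5}$$
Given the state at a learning event,
$$\mathbb E\hat g_i=g_i,\quad \mathbb E\hat g_i^2=4(1-x_i)/x_i,\quad\mathbb E\hat g_i\hat g_j=0\ \ (i\ne j),\quad|\eta_i\hat g_i|\le\tfrac12.\tag{6}$$
The two middle identities use $Y^2=4$ and the independence of memberships in $R$.

### B.1 Proof of Lemma 3.1

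(a) By convexity, $-\ln(1-1/K)=\int_{K-1}^Kdt/t\ge1/(K-1/2)$. Put $h=\xi/4-1/(2k)\in[-1/4,1/4]$. Then
$$(1-1/K)^k\le e^{-1/(1+h)}\le e^{-1+h}\le(1+h+h^2)/e.$$
If $\xi=1/k$, then $h=-\xi/4$ and $h+h^2\le-3\xi/16$. Otherwise $\xi=\xi_0$ and $h+h^2\le5\xi/16$. In both cases $(1-1/K)^k\le1/e+\xi_0-\xi/15$. Since $1-G(S)\le(1-1/K)^k+\xi/100$, inequality (3) follows.

(b) Let $\gamma=K/(K-1)$. For $a\notin S$,
$$\Psi(S)-\Psi(S+a)=\gamma^{|S|+1}\big(G(a|S)-(1-G(S))/K\big).\tag{7}$$
Submodularity and monotonicity give $\sum_{a\in A\setminus S}G(a|S)\ge(1-G(S))^+$. Now sum (7), using $K-|A\setminus S|=d+|A\cap S|$ and $\gamma\ge1$. □

We will also use $\gamma^k\le e^4$, which follows from $K-1\ge k/4$. With the convexity of $j\mapsto\gamma^j$, it gives for feasible $S$
$$|\Psi(S)|\le e^4,\qquad\Psi(S)\le1-G(S)+e^4|S|/k.\tag{8}$$

### B.2 Proof of Lemma 3.2

We need a weak form of the Dubins–Savage inequality. If $M$ is a square-integrable martingale with $M_0=0$ and continuous predictable variation $\langle M\rangle$, then for $p,q>0$,
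$$\mathbb P\big(\exists t:M_t\ge p+q\langle M\rangle_t\big)\le4/(pq).\tag{9}$$
Indeed, consider the times at which $p+q\langle M\rangle_t\in[2^jp,2^{j+1}p)$. Kolmogorov's inequality, applied to $M$ stopped at variation $2^{j+1}p/q$, bounds the probability of a crossing at these times by $2^{1-j}/(pq)$. Summing over $j\ge0$ gives (9).

**Counting tests.** Define
$$H=\int_0^\tau\sum_{i:x_i=\theta}v_i\,dt,\qquad\Gamma=\int_0^\tau\sum_i\eta_iv_i\frac{1-x_i}{x_i}\,dt.$$
In the uncapped mode no coordinate reaches $1$, so $H=0$. In the capped mode, an element at the cap is accepted at rate at least $v_i/\Lambda$. At most $b+1\le k$ acceptances occur by time $\tau$, so $\mathbb EH\le\Lambda k$.

The expected number of tests is therefore at most $\Lambda^2k$. They use at most $4\Lambda^3k^2L/\alpha^2\le T$ observations in expectation. Learning uses at most $T$ more, which proves the first claim.

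The growth of $i$ contributes $\eta_i\int\dot x_i/x_i\,dt\le\eta_iL$ to $\Gamma$. By (4) and (5),
$$\mathbb E\Gamma\le\xi L^{-52}+\xi\Lambda L^{-21}\le\alpha/\Lambda^2.\tag{10}$$

**The bids lose little.** Define the wealth $W_i=(\Lambda/k)\ln(1+1/y_i)\ge0$. The total initial wealth is negligible. At a learning event, with $h=\eta_i\hat g_i$, the wealth changes by
$$\frac\Lambda k\ln\Big(1+\frac1{1+y_i}\cdot\frac h{1-h}\Big)\le\frac{v_i}{\rho_i}(h+2h^2)=\frac{v_i}T(\hat g_i+2\eta_i\hat g_i^2).$$
Sum over $i$ and over the learning events up to $\tau$. By (6), the quadratic terms have expected total $8\mathbb E\Gamma\le8\alpha$. The linear terms sum to $\int_0^\tau\sum_iv_ig_i\,dt+M_\tau$ for a martingale $M$. Using (6), (10) and $v_i/T\le\Lambda\eta_i/k$,
$$\mathbb EM_\tau^2=\frac4T\,\mathbb E\int_0^\tau\sum_iv_i^2\frac{1-x_i}{x_i}\,dt\le\frac{4\Lambda}k\mathbb E\Gamma\le4\alpha^2.$$
The final wealth is non-negative. So, by the Markov and Chebyshev inequalities, with probability at least $0.98$,
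$$\int_0^\tau\sum_iv_ig_i\,dt\ge-O(\alpha).\tag{11}$$

**Acceptances realize the bids.** This step concerns the capped mode, where $|g_i|\le1/k$. Accepting $i$ changes $\bar\phi$ by $g_i$. Give the acceptance a credit $c\le g_i$, namely $c=\min\{g_i,2g_i/\Lambda\}$ if $m=\Lambda$, and $c=g_i$ otherwise. Put $D=m(c-c^2/(2\alpha))$.

By Hoeffding's inequality, $|\tilde g-g_i|\le\varsigma$ except with negligible probability. In that case:

- If $m=\Lambda$, then $g_i>0$ and $D=2g_i-2g_i^2/(\Lambda\alpha)\ge g_i$.
- If $m=1$, then $|g_i|\le2\varsigma$ and $D\ge g_i-2\varsigma^2/\alpha$.
- If $m=1/\Lambda$, then $g_i<0$ and $D=g_i(1+|g_i|/(2\alpha))/\Lambda\ge g_i$.

Hence $\mathbb E_{\rm test}D\ge g_i-3\varsigma^2/\alpha$, where the expectation is over one test.

The total credit has drift $\sum_{i:x_i=\theta}v_i\mathbb E_{\rm test}[mc]$ and variation rate $\sum_{i:x_i=\theta}v_i\mathbb E_{\rm test}[mc^2]$. Apply (9) to its compensator minus itself, with $p=800\alpha$ and $q=1/(2\alpha)$. With probability at least $0.99$, the total credit is at least
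$$\int_0^\tau\sum_{i:x_i=\theta}v_ig_i\,dt-3\varsigma^2H/\alpha-800\alpha.\tag{12}$$

**Combining the bounds.** Growth changes $\bar\phi$ by exactly $\int_0^\tau\sum_{i:x_i<\theta}v_ig_i\,dt$, and $\bar\phi(x(0))\ge-2|x(0)|$. Both $|x(0)|$ and $\varsigma^2H/\alpha$ have expectation at most $\alpha$. Markov's inequality for these two quantities, together with (11) and (12), completes the proof. □

### B.3 Proof of Lemma 3.3

Consider $Z_t=(1-x_a)(1+y_a)e^{\rho_aX_a}\ge0$. After division by $(1-x_a)e^{\rho_aX_a}$, its drift has three parts:

- The change of $X_a$ contributes at most $\rho_a/k+\rho_ag_ay_a$.
- Learning contributes $-T\eta_ag_ay_a=-\rho_ag_ay_a$.
- Growth or acceptance contributes at most $-(v_a/\Lambda)(1+y_a)=-\rho_a/k$.

After acceptance, $Z$ stays at zero. Thus $Z$ is a non-negative supermartingale with $Z_0\le2e^{L/2}$. By Ville's inequality, it exceeds $e^L/2$ with probability at most $4e^{-L/2}$. The last claim follows from $L/\rho_a=u_a/(kL^7)$. □

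### B.4 Proof of Lemma 3.4

Write $\sigma=1/(kL^7)$ and fix $a\in A'$. Define a *ghost process* in which the acceptance of $a$ is recorded but $x_a$ remains at $\theta$. Couple it with the real process so that the two agree until $a$ is accepted. Let $\mathbb P_u$ denote probability given $u_a=u$.

**The other elements barely depend on $u_a$.** Call an observation *public* unless it belongs to a test of $a$. Condition on the learning clock and on the randomness of the other elements: their priorities, clocks, and the uniform variables deciding their memberships and acceptances.

In the ghost process, the trajectories of the other elements are then functions of the public observations. So are the time of the next public observation and the part of its set outside $a$. Given the entire past, $a$ belongs to that set with probability at most $\theta$, and $\phi$ is light. Therefore, given the earlier public observations, the probabilities of the outcome $Y=2$ under $\mathbb P_u$ and $\mathbb P_{u'}$ lie in $[1/4,3/4]$ and differ by at most $\theta/k$.

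Consider the log-likelihood ratio of $\mathbb P_{u'}$ to $\mathbb P_u$ on the first $LT$ public observations. Its increments have absolute value at most $4\theta/k$. Under $\mathbb P_{u'}$ they have conditional mean at most $6\theta^2/k^2$. Since $LT\theta^2/k^2=L^{-3}$, Azuma's inequality shows that it exceeds $\ln2$ with negligible probability. Consequently,
$$\mathbb P_{u'}(B)\le2\,\mathbb P_u(B)+\text{negligible}\tag{13}$$
for every ghost event $B$ determined by these observations and the conditioned randomness.

**A large gain forces acceptance.** In the ghost process let $\tilde X=\int_0^t\partial_a\bar\phi(x(t'))\,dt'$. This depends only on the other coordinates. If $a$ is not accepted by time $t$, then lightness and (5) give $|X_a(t)-\tilde X|\le\theta/k\le\xi\sigma$.

For $u\in[\xi,1+\xi]$, let $B_u$ be the ghost event that all of the following hold:

- at most $LT$ public observations occur by time $t$;
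- fewer than $s$ elements of $A'\setminus\{a\}$ are accepted by time $t$;
- $\tilde X>(u+\xi)\sigma$.

Inequality (13) applies to $B_u$. Let $\mathcal F_a$ be the event that, in the real process, $a$ is accepted with fewer than $s$ earlier acceptances from $A'$.

Suppose $u_a=u$ and $B_u$ occurs. If $a$ is accepted by time $t$, then $\mathcal F_a$ occurs. Otherwise $x_a(t)\le\theta$ and $X_a(t)>u\sigma$, which has negligible probability by Lemma 3.3. Thus $\mathbb P_u(B_u)\le\mathbb P_u(\mathcal F_a)+\text{negligible}$.

Let $\mathcal U_a$ be the event that $\mathcal E$ holds and $a$ is not accepted by time $t$. On $\mathcal U_a$, the inequality $X_a(t)>(u+2\xi)\sigma$ implies $B_u$. Averaging (13) over $u'$ gives
$$\mathbb P\big(\mathcal U_a,\ X_a(t)/\sigma>u+2\xi\big)\le2\,\mathbb P_u(\mathcal F_a)+\text{negligible}.\tag{14}$$

**Summation.** The process $X_a$ is continuous and is constant after acceptance. By Lemma 3.3, $X_a(t)/\sigma\le1+\xi$ except with negligible probability, and always $X_a(t)/\sigma\le L^7$. Integrating (14) over the uniform range of $u$ therefore yields
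$$\mathbb E[\mathbf 1_{\mathcal U_a}X_a(t)^+]/\sigma\le3\xi+2\,\mathbb P(\mathcal F_a)+\text{negligible}.$$
At most $s+1$ of the events $\mathcal F_a$ occur. On $\mathcal E$, the accepted elements of $A'$ contribute at most $2s\sigma$, except with negligible probability. The total is at most $\sigma(3\xi k+4s+3)$, and $\xi k\ge1$ finishes the proof. □

### B.5 Proof of Proposition 3.5

We ignore failures of negligible probability, of which there are only polynomially many. We repeatedly use the following fact. A random variable bounded by an absolute constant is at most its mean plus $\alpha$ with probability $\Omega(\alpha)$. Hence one of $\lceil L/\alpha\rceil$ independent draws has this property.

**Stage 1.** We show that
$$\Psi(P)\le1+O(L^2\alpha)\quad\text{and}\quad G(a|P)\le6L^2/k\ \text{ for all }a.\tag{15}$$
Up to time $\tau$ we have $|x|\le k/8$, and $k\ge L$. So $|R|>k$ has negligible probability. Since $G\le2n$ on all sets by subadditivity, up to negligible errors
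$$\bar\phi(x)=\frac{\mathbb EG(R)}{L^2}-\frac{|x|}k,\qquad g_a(x)=\frac{\mathbb EG(a|R)}{L^2}-\frac{1-x_a}k,\qquad\mathbb EG(R)\le2.$$

Consider any output with $|x|\le3k/L^2$. Its run lasted until time $1$. If $x_a>1/2$, then $G(a|R)=0$ with probability at least $1/2$. Otherwise Lemma 3.3 gives $X_a(1)<1/k$, so $g_a<1/k$ at some time. At that time $\mathbb EG(a|R)\le3L^2/k$, and by submodularity this persists as $x$ grows.

In both cases one draw has $G(a|R)\le6L^2/k$ with probability at least $1/2$. A union of $L$ draws fails this bound with probability at most $2^{-L}$. So every candidate satisfies the second part of (15). The $L$ draws have expected total size at most $3k/L$, so every candidate is feasible by a Chernoff bound.

By Lemma 3.2, one of the $L$ outputs has $\bar\phi(x)\ge-O(\alpha)$, that is,
$$\mathbb EG(R)\ge L^2|x|/k-O(L^2\alpha).$$
This implies $|x|\le3k/L^2$. For a candidate $P'$ from this output, monotonicity and (8) give
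$$\mathbb E\big[\Psi(P')\mathbf 1[|P'|\le k]\big]\le1-\mathbb EG(R)+e^4L|x|/k+\text{negligible}\le1+O(L^2\alpha).$$
Selecting the best candidate gives the first part of (15).

**Stage 2: lightness.** By (7) and (15), adding an element to a feasible superset of $P$ of size below $k$ changes $\Psi$ by at most $\ell=e^4(6L^2+1)/k$. The cutoff in $\phi$ changes by at most $2/r$ per element and vanishes for $|R|\ge r$. Hence
$$|\phi(a|R)|\le L^{-3}(\ell+r\ell\cdot2/r)\le1/k,$$
and $\phi$ is light.

**Stage 2: a run rarely stalls.** For one run, let $\mathcal B$ be the event that $|x(1)|<r/8$, that $\mathbb E_{R\sim x(1)}G(P\cup R)\le3/4$, and that at most $LT$ observations occur. We claim that $\mathbb P(\mathcal B)\le0.05$.

Let $A'=A\setminus P$, with $A$ as in Lemma 3.1. On $\mathcal B$, at every time the cutoff matters only with negligible probability, and $\mathbb E(1-G(P\cup R))^+\ge1/4$. Accepted elements belong to $R$ surely. Lemma 3.1(b) therefore gives
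$$\sum_{a\in A'}g_a(x(t))\ge\frac{d+N_t}{kL^4}\quad\text{for all }t\in[0,1].\tag{16}$$
By lightness, $X_a(t)=\int_0^tg_a\,dt'$.

In the uncapped mode, Lemma 3.3 gives $X_a\le2L/\rho_a$ until $1-x_a$ falls to $e^{-L}$. After that time $g_a$ is negligible. So $\sum_{a\in A'}X_a(1)\le3\xi/L^7$, whereas (16) requires at least $\xi/(4L^4)$. Thus $\mathcal B$ has negligible probability.

In the capped mode, put $J=\lceil\log_2(8k)\rceil\le L$, $t_j=j/J$ and $s_j=2^jd$. Since $s_J>k$, there is a first $j\in\{1,\dots,J\}$ with $N_{t_j}<s_j$. For this $j$ we have $d+N_t\ge s_j/2$ on $[t_{j-1},t_j]$. On $\mathcal B$, (16) then implies
$$\sum_{a\in A'}X_a(t_j)\ge\frac{s_j}{2JkL^4}.$$
For each fixed $j$, apply Lemma 3.4 with $(t,s)=(t_j,s_j)$. Its bound is at most $16s_j/(kL^7)$, because $\xi k=4d\le2s_j$. By Markov's inequality, $\mathcal B$ occurs with this first index with probability at most $32J/L^3$. Summing over $j$ gives $\mathbb P(\mathcal B)\le32/L$, which proves the claim.

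**Stage 2: progress.** By Lemma 3.2, a run exceeds $LT$ observations by time $\tau$ with probability at most $2/L$. So, with probability at least $0.8$, its output has $\bar\phi(x)\ge-O(\alpha)$ and satisfies one of the two conditions below. At least one of the $L$ runs does so. Since $|x|\le r/8+1$, all draws have $|R|\le r/2$.

- If $\mathbb EG(P\cup R)>3/4$, then a draw has $G(P\cup R)\ge0.72$ with constant probability, and the algorithm returns early. Any set returned early has $G\ge0.7$, which implies (3).
- If $|x|\ge r/8$, then its draws have $|R|\ge r/16$, and one of them has $\phi(R)\ge-O(\alpha)$. Unless the algorithm returns early, $\Psi$ increases by at most $O(L^3\alpha)$ and $r$ falls to at most $15r/16$.

Stage 2 therefore has at most $L$ iterations.

**Stage 3.** Fewer than $L$ steps remain. By Lemma 3.1(b), some element does not increase $\Psi$, so each step increases it by at most $O(\alpha)$. The final set has $\Psi\le1+O(L^4\alpha)\le1+\xi/100$. Lemma 3.1(a) gives (3).

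**Cost.** There are $O(L^2)$ runs of Algorithm 1. Each uses $\tilde O(\min\{nk/\xi+k^2/\xi^4,\ nk/\xi^2\})$ coins in expectation. Estimating candidates takes $\tilde O(\xi^{-3}+n\xi^{-2})$ coins, which is $\tilde O(nk/\xi)$ because $1/\xi\le k\le n$. Each coin costs $O(1/w)$ calls in expectation. Returning $\emptyset$ at ten times the resulting bound loses at most $0.1$ in success probability. □

### B.6 Proof of Theorem 3.6

To *try* a guess $w$, run the truncated Algorithm 2 independently $\lceil\log_2(2/\delta')\rceil$ times. Estimate $G$ on every output within $\xi/100$, with total failure probability at most $\delta'/2$. On a feasible set, $f$ has variance at most $2w$. By Bernstein's inequality, $\tilde O(1/(w\xi^2))$ calls suffice for these estimates.

The guess *passes* if some estimate is at least $1-1/e-\xi_0+\xi/25$. Provided $\mathrm{OPT}\le2w$, both of the following hold with probability at least $1-\delta'$:

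- If $w\le\mathrm{OPT}$, the guess passes.
- If the guess passes, the corresponding set satisfies
$$F(S)\ge(1-1/e-\epsilon+0.03/k)\,w-\nu.\tag{17}$$

PB tries $w=1/2,1/4,\dots$ until a guess passes. A failed guess certifies $\mathrm{OPT}<w$, so the next guess meets the proviso. If a guess $w\le\nu$ fails, PB returns $\emptyset$, which satisfies (2).

After the first pass, set $[w_-,w_+]=[w,2w]$. Try the midpoint, and move $w_-$ to it after a pass or $w_+$ to it after a failure. This preserves $\mathrm{OPT}\le w_+\le2w_-$. Stop when $w_+\le(1+0.03/k)w_-$ and return the set that passed at $w_-$. By (17), it satisfies (2).

There are $O(\log(2k/\nu))$ guesses, and we take $\delta'$ to be $\delta$ divided by this bound. Every guess satisfies $\max\{\mathrm{OPT},\nu\}/2\le w\le1$. Hence $w\xi\ge\Delta/6$ and $1/\xi\le\kappa$. Proposition 3.5 now gives the stated cost. □

## C Proof of the lower bound (Theorem 3.8)

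The notation in this section is local. For a function $F$, let $\mathbf z$ have one independent uniform coordinate for each set, and put $f(S;\mathbf z)=\mathbf 1[\mathbf z_S\le F(S)]$. A repeated pair $(S,\mathbf z)$ reveals nothing new. We may therefore assume that calls return independent coins of bias $F(S)$, and that the algorithm makes at most $Q$ calls.

Let $\beta=\Delta/V\ge1/k$ and $s=\lceil C_1\ln(2n/V)\rceil$ for a large constant $C_1$. Let $B$ contain each element independently with probability $p=k/(2n)$. Define the monotone submodular function
$$U_B(S)=\min\{1,(4|S\cap B|+|S|/10)/k\}.$$

### C.1 Information in a call

Consider a reference function
$$F^0(S)=V\big[(1-\lambda)h(|S|)+\lambda U_B(S)\big],$$
where $\lambda\in(0,1]$, the function $h$ takes values in $[0,1]$, and $h(j)\ge j/(11k)$ for $j\le10k$.

Adding a set $I$ to $B$ changes $F^0(S)$ by at most $4V\lambda|S\cap I|/k$, and only when $0<|S|<10k$. For such sets, $V|S|/(11k)\le F^0(S)\le1/2$. The $\chi^2$-divergence between the two answers, in either direction, is thus at most
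$$352\,V\lambda^2|S\cap I|^2/(k|S|).\tag{18}$$
Let a call on $S$ charge $352V\lambda^2/(k|S|)$ to each element of $S$. The total charges $e_i$ satisfy $\sum_ie_i\le Z:=352V\lambda^2Q/k$.

Fix $i$ and $B\setminus\{i\}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript when $i\notin B$ and $i\in B$. By (18) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_0e_i$. The Hellinger bound $(\sqrt{\mathbb P_1(\mathcal E)}-\sqrt{\mathbb P_0(\mathcal E)})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ then gives
$$\mathbb P_1(\mathcal E)\le2\mathbb P_0(\mathcal E)+2\mathbb E_0e_i$$
for every event $\mathcal E$. Since $\mathbb P(i\notin B)\ge1/2$, every set $D$ determined by the transcript satisfies
$$\mathbb E|D\cap B|\le4p(\mathbb E|D|+Z).\tag{19}$$

### C.2 The first bound

Take $\lambda=1$ and $F=F^0$. By the Paley–Zygmund inequality, $|B|\ge k/4$ with probability at least $1/12$, and then $\mathrm{OPT}=V$. A feasible set with at most $k/50$ elements of $B$ has value at most $0.18V$, so it violates (2).

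The output therefore has expected intersection $\Omega(k)$ with $B$. By (19), $k+Z=\Omega(n)$. For large $C$ this forces $Z=\Omega(n)$, which is $Q=\Omega(nk/V)$. It also proves the second bound when $s^2\beta\ge1$.

### C.3 The second bound

Now let $\lambda=s^2\beta<1$, so that $k>s^2$. We may assume $Q\le n^3/V$. Set
$$q=\lfloor\lambda k/50\rfloor\ge s^2\beta k/100,\qquad k'=k-q,\qquad\zeta=1-1/k'.$$

**The instance.** With probability at least $0.99$ we have $k/4\le|B|\le k$. In that case extend $B$ uniformly at random to a set $A$ of size $k$. With $j=(|S\cap A|-q)^+$, define
$$H_A(S)=1-(1-j/k')\zeta^{|S|-j},$$
$$F(S)=V\big[(1-\lambda)\min\{1,(1+1/k)H_A(S)\}+\lambda U_B(S)\big].$$
The marginal gain of a new element under $H_A$ is $\zeta^{|S|-j}/k'$ if it lies in $A$, and $(1-j/k')\zeta^{|S|-j}/k'$ otherwise. Both $j$ and $|S|-j$ are non-decreasing in $S$. So $H_A$ and $F$ are monotone and submodular, and $\mathrm{OPT}=F(A)=V$.

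In the reference function take $h(j)=\min\{1,(1+1/k)(1-\zeta^j)\}$. It is admissible because $h(j)\ge1-e^{-j/k}$. Call $S$ *revealing* if $|S|\le sk$ and $|S\cap A|>q$. Then $F=F^0$ on all other sets: either $|S\cap A|\le q$, or $|S|>sk$ and both truncations equal $1$.

A feasible set that is not revealing has $U_B\le0.18$. Since $\zeta^k\ge e^{-k/(k'-1)}\ge1/e-(q+1)/k$, it also has $h(|S|)\le1-1/e+\lambda/25$. Its value is at most $(1-1/e-0.4\lambda)V$, which violates (2).

Suppose that $Z\le c\beta n$ for a small absolute constant $c$. We show that the algorithm, run on $F^0$, rarely calls or outputs a revealing set. Call $i$ *exposed* once its charge exceeds $s^{-2}$.

**Exposed elements of $B$.** At most $s^2Z$ elements are ever exposed. By (19), the expected number of them in $B$ is at most $4ks^2Z/n\le q/30$. With probability at least $0.9$, there are at most $q/3$.

**Unexposed elements of $B$.** Let $S_t$ be the $t$-th set, counting the output as the last one. For $|I|=s$, let $\mathcal E_I$ be the event that $|S_t|\le sk$, that $I\subseteq S_t$, and that earlier calls exposed no element of $I$.

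Halt the algorithm before any call that would expose an element of $I$. This does not affect $\mathcal E_I$. Fix $B\setminus I$ and compare the cases $I\subseteq B$ and $I\cap B=\emptyset$. By (18), the $\chi^2$-divergences along any halted transcript sum to at most $s\sum_{i\in I}e_i\le1$. The likelihood ratio thus has second moment at most $e$. Cauchy–Schwarz and averaging over $B\setminus I$ give
$$\mathbb P(\mathcal E_I\mid I\subseteq B)\le\sqrt{e\,\mathbb P(\mathcal E_I\mid I\cap B=\emptyset)}\le\sqrt{e\,2^s\,\mathbb P(\mathcal E_I)}.$$

Let $X$ count the elements of $S_t\cap B$ that are not yet exposed, with $X=0$ if $|S_t|>sk$. Summing over $I$ and applying Cauchy–Schwarz again,
$$\mathbb E\binom Xs\le p^s\sqrt{e\,2^s\binom ns\binom{sk}s}\le\frac{2(\beta k\sqrt s)^s}{s!},\tag{20}$$
where the last step uses $n\ge k/\beta^2$. If $X>q/3$, then $\binom Xs\ge(s^2\beta k/600)^s/s!$. Hence $\mathbb P(X>q/3)\le e^{-s}$.

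**Elements of $A\setminus B$.** Given $B$, these are independent of the transcript. Let $X'=|S_t\cap(A\setminus B)|$, with $X'=0$ if $|S_t|>sk$. Then $\mathbb E\binom{X'}s\le(2sk^2/n)^s/s!$, which is at most the right side of (20). So $\mathbb P(X'>q/3)\le e^{-s}$ as well.

**Conclusion.** Take a union bound over the $Q+1$ sets. With probability at least $0.85$, the instance is defined and no revealing set appears. On this event the runs on $F^0$ and $F$ coincide under the natural coupling, and the output violates (2). This contradicts the assumed success probability.

Therefore $Z>c\beta n$, and
$$Q=\frac{Zk}{352V\lambda^2}=\Omega\Big(\frac{nk}{s^4\Delta}\Big).\qquad\square$$
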